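\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\err}{err}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Vereshchagin--Vit\'anyi theorem for Hamming balls holds in
polynomial time if and only if $\Pt=\PSPACE$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Vereshchagin and Vit\'anyi justifies the minimum description
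length principle for restricted families of models. For every model of a
string, the family contains a model of about the same size whose optimality
deficiency is at most the randomness deficiency of the first one. Milovanov
asked whether this survives a polynomial bound on space.

We determine what happens under a polynomial bound on time. The
polynomial-time version of the theorem, with logarithmic precision, holds for
all families with polynomial-length names and polynomial-time membership if
and only if $\Pt=\PSPACE$. The equivalence remains true for a single family:
the Hamming balls of any fixed rational relative radius in $(0,1/2)$. For
these balls, precision $\eps n$ follows already from $\Pt=\NP$, while
precision $n^{1-\eps}$ implies $\PH=\PSPACE$. The main step is a
polynomial-time sampler of data whose nearly optimal models must contain the
values of a $\PSPACE$-hard polynomial.
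\end{abstract}

\section{Introduction}

Strings are binary, $\log$ is the logarithm to base $2$, and $\ln$ is the
natural one. We write $\C(x\cnd y)$ for plain Kolmogorov complexity and
$\C^t(x\cnd y)$ for the length of a shortest program that prints $x$, given
$y$, within $t$ steps.\footnote{Both are defined by one universal machine,
which simulates other machines with polynomial slowdown and reads its whole
program. So $\C\le\C^t$, and a finite value of $\C^t$ is at most $t$.}

\subsection{Randomness and Optimality Deficiencies}

Algorithmic statistics regards a finite set $A\ni x$ as a hypothesis, or
\emph{model}, about the origin of the data $x$. A model is graded by its
\emph{randomness deficiency} and its \emph{optimality deficiency}:
\[
d(x\cnd A)=\log|A|-\C(x\cnd A),\qquad
\delta(x,A)=\C(A)+\log|A|-\C(x).
\]
The first number is small when $x$ looks like a random element of $A$, so it
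measures fit. The second is small when the two-part code for $x$, made of a
program for $A$ and the index of $x$ in $A$, is almost as short as the best
code. The minimum description length (MDL) principle recommends minimizing
$\delta$.

With logarithmic precision we always have $d\le\delta$. The converse fails for
an individual model, but it holds after the model is replaced by another one
from the same family. This was proved for the family of all finite sets in
\cite{vv04} and for restricted families in \cite{vv10}.

\begin{theorem}[{\cite[Theorem 3]{vv10}}]\label{classic}
Let $\mathcal A_n$ be a family of subsets of $\{0,1\}^n$ whose list is
computable from $n$. Whenever $x\in A\in\mathcal A_n$, there is
$B\in\mathcal A_n$ containing $x$ such that
$\lceil\log|B|\rceil=\lceil\log|A|\rceil$ and
\[
\delta(x,B)\le d(x\cnd A)+O(\log(\C(A)+n)).
\]
\end{theorem}

Thus, among models of a given size, the one chosen by MDL has essentially the
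best fit. (The condition on sizes excludes the trivial answer $B=\{x\}$.) For
Hamming balls, Theorem~\ref{classic} is a counterpart of Shannon's
rate-distortion theorem for individual strings, and it is the basis of
denoising by compression in \cite{vv10}.

\subsection{Time-bounded Algorithmic Statistics}

Theorem~\ref{classic} allows programs of unlimited running time, so it says
little about models that anyone could use. For this reason Milovanov
\cite{mil} studied it in polynomial space. The classical proof has two
ingredients. One is symmetry of information. The other is an improvement
theorem: $A$ can be replaced by a model of about the same size and of
complexity $\C(A)-\C(A\cnd x)$. Space-bounded versions of both are proved in
\cite{mil}, and the space-bounded version of Theorem~\ref{classic} itself is
left there as Hypothesis~1. We consider the same statement with time in place
of space.

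A family $\mathcal A$ is \emph{efficient} if, for some polynomial $L$, its
part $\mathcal A_n$ consists of sets $A_a\subseteq\{0,1\}^n$ with
\emph{names} $a\in\{0,1\}^{L(n)}$, and the relation $x\in A_a$ is decidable in
polynomial time. Inside a complexity, a model stands for its name. Our main
example is the family $\mathcal H_\rho$ of Hamming balls of radius
$\lfloor\rho n\rfloor$, named by their centers. Put
\[
d^p(x\cnd A)=\log|A|-\C^p(x\cnd A),\qquad
\delta^{p,t}(x,B)=\C^p(B)+\log|B|-\C^t(x).
\]

\begin{definition}
An efficient family $\mathcal A$ has the \emph{MDL property with error
$\Delta(n)$} if there are a polynomial $p$ and a constant $c$ for which the
following holds. Whenever $x\in A\in\mathcal A_n$ and $\C^t(x)<\infty$, there
is $B\in\mathcal A_n$ containing $x$ such that $|A|/4\le|B|\le4|A|$ and
\begin{equation}\label{mdl}
\delta^{p,t}(x,B)\le d^p(x\cnd A)+\Delta(n)+c\log(n+t),
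\end{equation}
where $p=p(n+t)$. For $\Delta=0$ we simply say \emph{MDL property}.
\end{definition}

The resource bounds in \eqref{mdl} are placed as in Hypothesis~1 of
\cite{mil}. Increasing $p$ only weakens the inequality. Our main result
characterizes when it holds.

\begin{theorem}\label{main}
Let $\rho\in(0,1/2)$ be rational. The following are equivalent.

\textup{(a)} $\Pt=\PSPACE$.

\textup{(b)} Every efficient family has the MDL property.

\textup{(c)} The family $\mathcal H_\rho$ has the MDL property.
\end{theorem}

Statement (c) does not ask for an algorithm that finds $B$. It only says that
$B$ exists, and this alone makes every polynomial-space computation fast. So
the choice of polynomial space in \cite{mil} was in a sense forced. Our proof
of (a)$\Rightarrow$(b), read with space in place of time, needs no assumption
and yields Hypothesis~1 as well (Remark~\ref{space}).

The next theorem shows how much precision must be given up to escape
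$\PSPACE$.

\begin{theorem}\label{approx}
Let $\rho\in(0,1/2)$ be rational and let $0<\eps<1$.

\textup{(a)} If $\Pt=\NP$, then $\mathcal H_\rho$ has the MDL property with
error $\eps n$.

\textup{(b)} If $\mathcal H_\rho$ has the MDL property with error
$n^{1-\eps}$, then $\PH=\PSPACE$. This remains true if \eqref{mdl} is weakened
by replacing $d^p$ with the unbounded deficiency $d$ and by giving the program
for $B$ a fixed oracle from $\PH$.
\end{theorem}

\subsection{Comparison with Symmetry of Information}

The closest earlier results concern polynomial-time symmetry of information.
It fails if one-way functions exist and holds if $\Pt=\NP$ \cite{lm,lw}, or
even if $\NP$ has errorless average-case algorithms \cite{hir,gk}. Kabanets
and Kolokolova \cite{kk} showed that a conditional chain rule for many strings
is equivalent to a circuit lower bound together with an algorithm
approximating conditional time-bounded complexity. For nondeterministic Levin
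complexity, which permits exponential time, symmetry of information implies
collapses of complexity classes \cite{ghllo}. Within algorithmic statistics,
Milovanov and Vereshchagin \cite{mv} compared several polynomial-time
definitions of a simple plausible explanation. We know of no earlier result
that ties Theorem~\ref{classic} to $\PSPACE$-hardness.

Under $\Pt=\NP$ the improvement theorem for Hamming balls also holds in
polynomial time (Remark~\ref{improve}). So if $\Pt=\NP\ne\PSPACE$, both
ingredients of the classical proof are valid in polynomial time, while its
conclusion fails by more than $n^{1-\eps}$ bits. In \cite{mil} the step from
the ingredients to the conclusion is blocked by the order of quantifiers over
resource bounds. For time bounds, making this step would prove that $\Pt=\NP$
implies $\Pt=\PSPACE$.

\section{Proof of Theorem \ref{main}: (c) implies (a)}

The implication (b)$\Rightarrow$(c) is trivial, and (a)$\Rightarrow$(b) is
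proved in Section~\ref{upper}.

Fix $\rho$. We call $a\in\{0,1\}^n$ a \emph{center for} $x\in\{0,1\}^n$ if
their Hamming distance is at most $\rho n$. All balls have the same size, so
(c) says that for every center $a$ for $x$ there is a center $b$ for $x$ with
\begin{equation}\label{ball}
\C^p(b)+\C^p(x\cnd a)\le\C^t(x)+c\log(n+t).
\end{equation}

\subsection{Sketch of the proof}

We construct an exponentially large set $X$ and a family of small subsets of
equal size, called tiles. Tiles are easy to recognize. Some of them, the true
ones, partition $X$, and the true tile containing a point reveals a value of a
$\PSPACE$-hard function. The construction is rigid: a nearly uniform cover of
$X$ by tiles consists mostly of true tiles. So the economical way to name
tiles containing many random points is to name the true ones.

Next we replace each point $\xi\in X$ by many random sign vectors. Their
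variance is largest in the directions that encode tiles containing $\xi$. To
be close to such data in Hamming distance at small cost, a center has to
follow these directions, and by rigidity it has to encode true tiles.
Inequality \eqref{ball} provides an economical center with a fast program. It
also implies symmetry of information, which lets us find that program.

\subsection{Main lemma}

\begin{lemma}\label{hard}
Fix $0<\eps<1$. For all large $\nu$ there are integers $h\le n$ with
$\nu\le n\le\poly(\nu)$ and an injection $\omega\mapsto x(\omega)$ from
$\{0,1\}^h$ to $\{0,1\}^n$, all computable in time $\poly(\nu)$, with the
following property.

Call a center $b$ for $x=x(\omega)$ \emph{good} if
\[
\C(b)+\C(x\cnd a)\le h+n^{1-\eps}\quad\text{for every center $a$ for $x$.}
\]
Let $f$ be a function such that, for all large $\nu$, the value
$f(1^\nu,\omega)$ is a good center for $x(\omega)$ for all but a fraction
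$1/n$ of the seeds $\omega$. Then $\PSPACE\subseteq\BPP^f$.
\end{lemma}

We first derive (c)$\Rightarrow$(a) from this lemma. Two known results are
needed.

\begin{theorem}[\cite{gs}]\label{code}
For every $\rho'<1/2$ there is a binary code with messages of any length $l$
and codewords of length $N$, where $l\le N\le\poly(l)$, for which two tasks
take deterministic polynomial time: encoding, and listing all messages whose
codewords are within distance $\rho'N$ of a given word.
\end{theorem}

\begin{theorem}[\cite{kl}]\label{karp}
If $\PSPACE\subseteq\Pt/\!\log$, then $\Pt=\PSPACE$.
\end{theorem}

\begin{proof}[Proof of \textup{(c)}$\Rightarrow$\textup{(a)} from
Lemma~\ref{hard}]
\emph{Step 1: symmetry of information.} We show that for all strings $u,w$ and
all $t\ge|u|+|w|+2$,
\begin{equation}\label{soi}
\C^{\poly(t)}(u)+\C^{\poly(t)}(w\cnd u)\le\C^t(u,w)+O(\log t).
\end{equation}
Fix an integer $\kappa\ge1/\rho$ with $\rho'=\rho(1+1/\kappa)<1/2$. Pad $u$
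with zeros to length $\kappa t$, and let $\bar u\in\{0,1\}^N$ be its codeword
from Theorem~\ref{code}. Put $x=\bar uw$ and $a=\bar u0^{|w|}$. Since
$|w|\le N/\kappa$, the string $a$ is a center for $x$. Also
$\C^{\poly(t)}(x)\le\C^t(u,w)+O(\log t)$. Take $b$ from \eqref{ball}.

The first $N$ bits of $b$ are within distance $\rho|x|\le\rho'N$ of $\bar u$.
So $u$ is quickly recovered from $b$ and $O(\log t)$ further bits, which give
the lengths and a position in the decoded list. Given $u$ and the lengths, we
can compute $a$ and then obtain $w$ from a program that transforms $a$ into
$x$. Now \eqref{soi} follows from \eqref{ball}.

\emph{Step 2: finding a good center.} Use Lemma~\ref{hard} with $\eps=1/2$,
and let $x=x(\omega)$. Fix $t=\poly(n)$ such that $\C^t(x)\le h+O(\log n)$ for
all $\omega$, and let $p=p(n+t)$. Apply \eqref{ball} to a center that
maximizes $\C^p(x\cnd a)$. We get a center $b$ and a program $\pi$ printing it
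in time $p$ such that
\begin{equation}\label{pi}
|\pi|+\C^p(x\cnd a)\le h+O(\log n)\quad\text{for every center $a$ for $x$.}
\end{equation}
Taking $a=b$ gives $\C^{\poly(n)}(x,\pi)\le h+O(\log n)$. By injectivity, all
but a fraction $1/n$ of the seeds satisfy $\C(x)\ge h-\log n-1$. For them,
\eqref{soi} yields $\C^{\poly(n)}(\pi\cnd x)=O(\log n)$.

So we can compute from $x$, in polynomial time, a list of programs that
contains $\pi$. Run each of them for $p$ steps. Among those that print a
center for $x$, take a shortest one, and let $f(1^\nu,\omega)$ be its output.
This center has complexity at most $|\pi|$, so by \eqref{pi} it is good for
large $\nu$. Lemma~\ref{hard} gives $\PSPACE=\BPP$.

\emph{Step 3: removing randomness.} Take any language in $\PSPACE$ and a
probabilistic polynomial-time algorithm for it with error below $2^{-l}$ on
inputs of length $l$. As in \cite{adl}, some string of coin tosses is correct
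for all these inputs. Let $u$ be the first such string. Its bits are
computable from $1^l$ in polynomial space. Since $\PSPACE=\BPP$, there is a
polynomial-time $G$ such that $G(1^l,w)=u$ for at least half of the strings
$w$ of some length $l'=\poly(l)$.

One of these $w$ has $\C(w\cnd u)\ge l'-1$. On the other hand,
$\C^{\poly(l)}(u,w)\le l'+O(\log l)$. By \eqref{soi},
$\C^{\poly(l)}(u)=O(\log l)$. With the short program for $u$ as advice, the
language is in $\Pt/\!\log$. It remains to apply Theorem~\ref{karp}.
\end{proof}

The rest of the section proves Lemma~\ref{hard}. `Polynomial' now means
polynomial in $\nu$.

\subsection{A rigid tiling}

We use the arithmetization of Shamir and Shen \cite{shamir,shen}. As in
\cite{tv}, the formula itself is among the arguments of the polynomials.
Consider formulas $\exists Y_1\forall Y_2\exists Y_3\dots\varphi$, where
$\varphi$ is a CNF with $\nu$ variables and $\nu$ clauses. Deciding their
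truth is $\PSPACE$-complete. Let the bits $Z_{lj}$ and $Z'_{lj}$ tell whether
clause $l$ contains $Y_j$ and $\neg Y_j$, respectively. Over any field, the
polynomial
\[
F_0=\prod_{l=1}^{\nu}\Bigl(1-\prod_{j=1}^{\nu}
(1-Z_{lj}Y_j)\bigl(1-Z'_{lj}(1-Y_j)\bigr)\Bigr)
\]
in $v=2\nu^2+\nu$ variables gives the value of $\varphi$ at Boolean points.
Define three operators acting on one variable $t$: linearization, $\forall$
and $\exists$. They send $g(t)$, respectively, to
\[
(1-t)g(0)+tg(1),\qquad g(0)g(1),\qquad 1-(1-g(0))(1-g(1)).
\]
Starting from $F_0$, linearize all $v$ variables one by one. Then, for
$j=\nu,\dots,1$, apply the quantifier of $Y_j$ and linearize all variables
again. Add further linearizations so that we obtain a sequence
$F_0,\dots,F_{k-1}$ whose length $k=O(\nu v)$ is a power of two. Write
$F_i=\Phi_iF_{i-1}$, where $\Phi_i$ acts on the variable number $j(i)$, and
put $j(0)=1$. Indices $i$ are taken modulo $k$.

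We view every $F_i$ as a polynomial in all $v$ variables. Its degree in each
of them is at most $2\nu$. The last polynomial $F_{k-1}$ is multilinear, and
at Boolean points it gives the truth value of the quantified formula.

Let $q$ be the least power of two with $q\ge4\nu(2k+1)$, and let $\F$ be the
field with $q$ elements. Put
\[
X=\{0,\dots,k-1\}\times\F^v\times\F,\qquad s=q^2.
\]
The size of $X$ is a power of two, so we identify its elements, called
\emph{cells}, with all strings of length $\log|X|$. A cell $(i,u,\beta)$ is
\emph{correct} if $\beta=F_i(u)$.

A \emph{tile of level $i$} is specified by a line $\ell\colon\F\to\F^v$ and a
univariate polynomial $g$ of degree at most $2\nu$. Here $\ell(t)$ has
coordinate number $j(i)$ equal to $t$ and all other coordinates constant. Let
$\hat g=\Phi_ig$ if $i\ne0$, and $\hat g=F_0\circ\ell$ if $i=0$. The tile is
the set
\[
\{(i-1,\ell(t),g(t)) \mid t\in\F\}\ \cup\
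\{(i,\ell(t),\beta) \mid t\in\F,\ \beta\ne\hat g(t)\}.
\]
It has $q+q(q-1)=s$ cells, which can be listed in polynomial time. The tile is
\emph{true} if $g=F_{i-1}\circ\ell$, and \emph{false} otherwise. For a true
tile, $\hat g=F_i\circ\ell$.

\begin{lemma}\label{tiles}
The true tiles partition $X$. From a cell $(i,u,\beta)$ and the true tile
containing it one can find $F_i(u)$ in polynomial time. There is a function
$\theta\colon X\to[-1,1]$ whose sum is $0$ over every true tile and at most
$-1$ over every false tile.
\end{lemma}

\begin{proof}
A correct cell $(i,u,\beta)$ lies in exactly one true tile, the one of level
$i+1$ whose line passes through $u$. An incorrect cell also lies in exactly
one, the one of level $i$ whose line passes through $u$. Among the $q$ cells
$(i,u,\cdot)$, the first tile contains only the correct cell, and the second
omits only the correct cell. This proves the first two claims.

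Let $\alpha_i=2(k-i)$ for $0\le i<k$. Give a cell $(i,u,\beta)$ the weight
$\alpha_i$ if it is correct and $-\alpha_{i-1}/(q-1)$ otherwise. Since
$q-1\ge2k$, the difference $\gamma_i$ of these two weights satisfies
$\alpha_i\le\gamma_i\le\alpha_i+1$.

In a true tile the cells with a given $t$ have total weight
$\alpha_{i-1}-\alpha_{i-1}=0$. A wrong value of $g(t)$ replaces a correct cell
by an incorrect one, and a wrong value of $\hat g(t)$ does the opposite. So
any tile of level $i$ has weight
\[
-\gamma_{i-1}\,\bigl|\{t\mid g(t)\ne F_{i-1}(\ell(t))\}\bigr|
+\gamma_i\,\bigl|\{t\mid\hat g(t)\ne F_i(\ell(t))\}\bigr|.
\]
For a false tile the first set has at least $q-2\nu$ elements. If $i\ne0$,
then $\gamma_i\le\gamma_{i-1}-1$, and the weight is at most
$2\nu\gamma_{i-1}-q\le2\nu(2k+1)-q\le-q/2$. If $i=0$, the second set is empty,
and the weight is at most $-2(q-2\nu)\le-q/2$. Let $\theta$ be the weight
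divided by $2k$.
\end{proof}

The function $\theta$ is used only in the analysis. It is a dual solution of a
linear program, showing that even a fractional partition of $X$ into tiles
uses only true ones. A related fact, the soundness of a protocol for $\PSPACE$
against no-signaling provers, was proved by Ito, Kobayashi and
Matsumoto~\cite{ikm}.

\subsection{Tiles as directions of largest variance}

\begin{lemma}\label{signs}
There are polynomially bounded positive integers $m,W$, a rational $V$, a map
$T$ and distributions $\mu_\xi$ on $\{\pm1\}^m$, for $\xi\in X$, such that:
\begin{itemize}
\item for $\sigma\in\{\pm1\}^m$ the value $T(\sigma)$ is a tile or the empty
set, and every tile is a value of $T$;
\item $m,W,V$ and $T$ are computable in polynomial time;
\item $\mu_\xi$ is invariant under $y\mapsto-y$, and it is sampled exactly in
polynomial time from $\xi$ and a number of fair bits independent of $\xi$;
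\item the quantity $V_\xi(\sigma)=\E_{y\sim\mu_\xi}\langle\sigma,y\rangle^2$
equals $V$ if $\xi\in T(\sigma)$, and is at most $V-2/W$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
Define the \emph{type} of a cell $(i,u,\beta)$ as
$(i,u_{j(i)},u_{j(i+1)},\beta)$. There are at most $kq^3$ types, and different
cells of one tile have different types. Represent a tile by a table with one
entry per type. The entry is the string $1\xi$ if the tile has a cell $\xi$ of
this type, and a string of zeros otherwise.

Construct a polynomial-size circuit of AND and NOT gates that computes this
table from the level, a point of the line and the coefficients of $g$. Every
input of the circuit specifies a tile. Introduce Boolean variables
$z_1,\dots,z_{m-1}$ for its inputs and gates. Let $P_\xi$ be the sum of the
following penalties (the first is from \cite{ros}):
\begin{itemize}
\item $z'z''-2zz'-2zz''+3z$ for each gate $z=z'\wedge z''$;
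\item $(z+z'-1)^2$ for each gate $z=\neg z'$;
\item for each bit $z$ of the entry indexed by the type of $\xi$, the term $z$
if the corresponding bit of $1\xi$ is $0$, and $1-z$ if it is $1$.
\end{itemize}
Each penalty is a non-negative integer. All of them vanish exactly when the
variables describe a computation whose resulting tile contains $\xi$.

Substitute $z_j=(1-\sigma_j\sigma_m)/2$. Let $T(\sigma)$ be the computed tile
if all gates are consistent, and the empty set otherwise. Using
$\sigma_j^2=1$, we can write
\[
8P_\xi(\sigma)=c_0-S_\xi(\sigma),
\]
where $S_\xi$ is a sum of an even, polynomially bounded number of terms
$\pm\sigma_i\sigma_j$ with $i\ne j$. The constant $c_0$ does not depend on
$\xi$, because $z$ and $1-z$ both have constant term $1/2$. By adding pairs of
opposite terms, make the number of terms equal to the same power of two $W$
for all $\xi$.

To sample from $\mu_\xi$, choose one of these terms uniformly, and then choose
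uniformly a vector $y\in\{\pm1\}^m$ at which it equals $1$. Given that the
term $\pm\sigma_i\sigma_j$ was chosen, the expectation of
$\langle\sigma,y\rangle^2$ is $m\pm2\sigma_i\sigma_j$. Hence
\[
V_\xi(\sigma)=m+\frac{2S_\xi(\sigma)}W=V-\frac{16P_\xi(\sigma)}W,
\qquad\text{where } V=m+\frac{2c_0}W.\qedhere
\]
\end{proof}

\subsection{The hard data. Proof of the main lemma}\label{data}

From now on we identify bits with signs. Note that $0\le V\le m^2$. Put
\[
\eta=\frac1{\nu skv},\qquad
\Lambda=W\Bigl\lceil2+\log\frac{|X|}{\eta^2}\Bigr\rceil,\qquad
\tau=\frac{\eta^2}{2\Lambda m^2},\qquad
M=\frac\Lambda{\tau^2}.
\]
Then $M$ is a polynomially bounded integer, and
\begin{equation}\label{par}
|X|\,e^{2-\Lambda/W}\le\eta^2,\qquad M(\tau m)^4\le\eta^2,\qquad
\tau m\le\eta^2/2.
\end{equation}

A \emph{block} consists of a uniformly random cell $\xi$ and $M$ independent
samples from $\mu_\xi$. It is generated from a fixed polynomial number $R$ of
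fair bits, which begin with the bits of $\xi$. Let
\[
n_0=\lceil R(mM+1)/\rho\rceil,\qquad K=(n_0/\eta)^{\lceil5/\eps\rceil},\qquad
h=RK,\qquad N=mMK.
\]
A seed $\omega\in\{0,1\}^h$ generates $K$ independent blocks
$(\xi_j;y_{j1},\dots,y_{jM})$. Let $\mathbf y\in\{\pm1\}^N$ be the
concatenation of all the $y_{jl}$.

Let $r$ be the largest integer with $\tau(N-2r)\ge K(\Lambda V-\eta^2)$. Thus
a vector $\mathbf a\in\{\pm1\}^N$ is within distance $r$ of $\mathbf y$ if and
only if
\begin{equation}\label{close}
\tau\langle\mathbf a,\mathbf y\rangle\ge K(\Lambda V-\eta^2).
\end{equation}
We have $K\Lambda V/\tau\le N\tau m$ and $K\eta^2/\tau\le N$. Therefore
$N(1-\tau m)/2-1\le r\le N$, and in particular $r\ge\rho N$ for large $\nu$.

Put $n=\lceil R(r+K)/\rho\rceil$. Then $\lfloor\rho n\rfloor=R(r+K)$ and
$RN+h\le n\le Kn_0$. The choice of $K$ gives
\begin{equation}\label{large}
K\ge M^2/\eta^5,\qquad 2Re^{-K\eta^2}\le\eta,\qquad n^{1-\eps}\le K\eta^2.
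\end{equation}
The data string, of length $n$, is
\[
x(\omega)=\underbrace{\mathbf y\,\mathbf y\cdots\mathbf y}_{R\text{ times}}\
\omega\ 00\cdots0.
\]
The copy of $\omega$ makes the map injective, and the repetitions make its
effect on distances negligible.

The first $RN$ bits of a center $b$ for $x(\omega)$ form $R$ \emph{segments}
of length $N$. Let $b^*$ be a segment nearest to $\mathbf y$. Its distance
from $\mathbf y$ is at most $r+K$. As $2\tau\le\eta^2$, we get
\begin{equation}\label{near}
\tau\langle b^*,\mathbf y\rangle\ge K(\Lambda V-2\eta^2).
\end{equation}
Cut a vector $\mathbf b\in\{\pm1\}^N$ into pieces $b_{jl}\in\{\pm1\}^m$ in the
same way as $\mathbf y$. Let $\err(\mathbf b,\omega)$ be the fraction of pairs
$(j,l)$ for which $T(b_{jl})$ is not the true tile containing $\xi_j$.
Finally, put
\[
J=\ln(|X|/s)+\Lambda V/2.
\]
This is approximately the optimal cost of a center per block, in nats. The
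first term pays for a true tile, and the second for the correlation with the
samples. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{complete}
For all but a fraction $3\eta$ of the seeds, $x=x(\omega)$ has a center $a$
with $\C(x\cnd a)\ge h-K(J+3\eta^2)\log e$.
\end{lemma}

\begin{lemma}\label{sound}
For all but a fraction $2\eta$ of the seeds, every center $b$ for $x(\omega)$
with $\C(b)\le K(J+4\eta^2)\log e$ satisfies $\err(b^*,\omega)<11s\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{hard}]
Let $b=f(1^\nu,\omega)$. Outside a fraction $1/n+5\eta$ of the seeds, $b$ is
good and the conclusions of both lemmas hold. In this case
Lemma~\ref{complete} and \eqref{large} give
\[
\C(b)\le K(J+3\eta^2)\log e+n^{1-\eps}\le K(J+4\eta^2)\log e,
\]
and so $\err(b^*,\omega)<11s\eta$.

Given a cell $\xi$, choose $(j,l)$ uniformly, and choose a uniform seed
subject to $\xi_j=\xi$. Query $f$ and output $T(b^*_{jl})$. If $\xi$ is
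uniform, then $\omega$ is uniform and independent of $(j,l)$. So the output is
the true tile containing $\xi$, except with probability
$1/n+5\eta+11s\eta\le17s\eta$.

The cells $(k-1,u,\beta)$ form a fraction $1/k$ of $X$. By Lemma~\ref{tiles},
choosing $\beta$ at random, we can compute $F_{k-1}(u)$ for a uniform
$u\in\F^v$ with error probability at most $17ks\eta=17/(\nu v)$.

It remains to use the standard self-correction of polynomials \cite{lip}. To
find $F_{k-1}(u_0)$ for an arbitrary $u_0$, choose a uniform $u_1\in\F^v$ and
compute $F_{k-1}(u_0+tu_1)$ for $v+1$ distinct non-zero $t\in\F$. Each of
these points is uniform. As a function of $t$ this is a polynomial of degree
at most $v$, so interpolation gives its value at $t=0$. The error probability
is at most $34/\nu$. Taking for $u_0$ a Boolean point that describes a given
quantified formula, we decide its truth.
\end{proof}

\section{Proof of Theorem \ref{main}: (a) implies (b)}\label{upper}

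In this section we assume $\Pt=\NP$, so that $\PH=\Pt$. The stronger
assumption (a) is needed only at the end.

Let $Y$ be a set of strings of a given length, defined by a polynomial-time
predicate with parameters. Stockmeyer's approximate counting \cite{sto}
estimates $|Y|$ within any fixed factor greater than $1$, in polynomial time
with an oracle from $\PH$. So from the parameters we can compute in polynomial
time an integer $\lambda(Y)$ with
\[
\log|Y|\le\lambda(Y)<\log|Y|+2,
\]
where $\lambda(\emptyset)=-\infty$. If $\Pt=\PSPACE$, we take
$\lambda(Y)=\lceil\log|Y|\rceil$. The following lemma is a variant of Sipser's
hashing argument \cite{sip}.

\begin{lemma}\label{hash}
Assume $\Pt=\NP$. Let a string $z$ specify numbers $n,L\le|z|$, a set
$Y_z\subseteq\{0,1\}^L$ and subsets $Y_{z,x}\subseteq Y_z$ for
$x\in\{0,1\}^n$, with membership decidable in polynomial time. Then every
non-empty $Y_{z,x}$ has an element $y$ with
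\[
\C^{\poly(|z|)}(y\cnd z)\le\log|Y_z|-\log|Y_{z,x}|+O(\log|z|).
\]
In particular, every $y\in Y_z$ satisfies
$\C^{\poly(|z|)}(y\cnd z)\le\log|Y_z|+O(\log|z|)$.
\end{lemma}

\begin{proof}
Let $l=\lceil\log|Y_z|\rceil$ and $l'=\max(0,\lambda(Y_{z,x})-2)\le l$. Call
$x'$ \emph{relevant} if $\lambda(Y_{z,x'})=\lambda(Y_{z,x})$. For such $x'$ we
have $|Y_{z,x'}|\ge2^{l'}$. An affine map
$H\colon\{0,1\}^L\to\{0,1\}^{l+2}$ over the two-element field \emph{serves}
$x'$ if there is $y\in Y_{z,x'}$ such that $H(y)$ begins with $l'+2$ zeros and
no other element of $Y_z$ has the same image.

Fix a relevant $x'$ and $2^{l'}$ elements of $Y_{z,x'}$, and choose $H$ at
random. For each of these elements $y$, consider the event that $H(y)$ begins
with $l'+2$ zeros, no other fixed element has this property, and $y$ collides
with no other element of $Y_z$. By pairwise independence its probability is at
least $2^{-l'-2}(1-\frac14-\frac14)$. These events are disjoint, so $H$ serves
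$x'$ with probability at least $1/8$.

Hence there is a tuple of $8(n+1)$ maps such that each relevant $x'$ is served
by one of them. This property of a tuple is in $\PH$. So the first such tuple
is computable in polynomial time from $z$, $l$ and $\lambda(Y_{z,x})$. The
required $y$ is specified by these two numbers, the index of a map serving
$x$, and the last $l-l'$ bits of $H(y)$. Recovering $y$ is an $\NP$ search
problem. For the last claim, take all singletons as the subsets.
\end{proof}

\begin{proof}[Proof of \textup{(a)}$\Rightarrow$\textup{(b)}]
We alternately discard models that contain few strings and strings that lie in
many models. The scheme is borrowed from parallel and distributed algorithms
for covering problems \cite{brs,kmw}.

Let $x\in A=A_a\in\mathcal A_n$, $L=L(n)$, $k=\C^t(x)$ and $j=\lambda(A_a)$.
We use an integer step $g\ge1$ and an integer threshold $D\in[-1,n+1]$. Start
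with
\[
U_0=\{y\in\{0,1\}^n\mid\C^t(y)\le k\},\qquad
\mathcal F_{-1}=\{b\in\{0,1\}^L\mid\lambda(A_b)=j\},
\]
and for $0\le i\le L/g$ put
\begin{align*}
\mathcal F_i&=\{b\in\mathcal F_{i-1}\mid\lambda(A_b\cap U_i)>D\},\\
U_{i+1}&=\bigl\{y\in U_i\bigm|
\lambda(\{b\in\mathcal F_i\mid y\in A_b\})\le L-(i+1)g\bigr\}.
\end{align*}
Suppose for the moment that membership in these sets is decidable in time
$\poly(n+t)$, given $n,t,k,j,g,D,i$. These parameters take $O(\log(n+t))$
bits.

The set $U_i$ has fewer than $2^{k+1}$ elements, and each lies in at most
$2^{L-ig}$ models from $\mathcal F_{i-1}$. Each model from $\mathcal F_i$
contains more than $2^{D-1}$ elements of $U_i$. Counting incidences, we get
\begin{equation}\label{count}
|\mathcal F_i|\le2^{k+L-ig-D+2}.
\end{equation}

Consider the statements $x\in U_0$, $a\in\mathcal F_0$, $x\in U_1$,
$a\in\mathcal F_1,\dots$ The first is true. They cannot all be true: if
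$a\in\mathcal F_i$ and $(i+1)g>L$, then $x\notin U_{i+1}$. Look at the first
false one. Below, $p=\poly(n+t)$.

\emph{Case 1: it is $a\in\mathcal F_i$.} Then $x\in A\cap U_i$ and
$|A\cap U_i|\le2^D$. Apply the last claim of Lemma~\ref{hash}, with $z$
consisting of $a$ and the parameters, padded to length $\poly(n+t)$. We get
\[
\C^p(x\cnd a)\le D+O(\log(n+t)).
\]

\emph{Case 2: it is $x\in U_{i+1}$.} Then $x$ lies in more than
$2^{L-(i+1)g-1}$ models from $\mathcal F_i$. By \eqref{count} and
Lemma~\ref{hash}, one of them has a name $b$ with
\[
\C^p(b)\le k-D+g+O(\log(n+t)).
\]

For $D=-1$ we are in Case~2, and for $D=n+1$ we are in Case~1. So there is $D$
that gives Case~2 while $D+1$ gives Case~1. Adding the two bounds, we obtain
\[
\C^p(b)+\C^p(x\cnd a)\le\C^t(x)+g+O(\log(n+t)).
\]
The set $B=A_b$ contains $x$, and its size is within a factor $4$ of $|A|$
because $b\in\mathcal F_{-1}$. This is the MDL property with error $g$.

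Now let $\Pt=\PSPACE$ and $g=1$. A membership test for any of our sets calls
the tests for the preceding sets and keeps a few counters of polynomial
length. The depth of this recursion is $O(L)$. So membership is decidable in
polynomial space, and hence in polynomial time, as we supposed.
\end{proof}

\begin{remark}\label{space}
With $g=1$ and exact counting, all the computations above, including those in
Lemma~\ref{hash}, run in polynomial space without any assumption. It is enough
that membership in the models be decidable in polynomial space.

To get Hypothesis~1 of \cite{mil}, stated for the distinguishing complexity
$\CD^m$ with space bound $m$, put $k=\CD^m(x)$. Let $U_0$ consist of all $y$
that are the only $n$-bit string accepted in space $m$ by some program of
length at most $k$. (If $k>n$, use $k=n$ and $U_0=\{0,1\}^n$.) In Case~1 a
program with oracle $A$ identifies $x$ by its index in $A\cap U_i$. In Case~2
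the program for $b$ gives a membership test for $B$.
\end{remark}

\begin{remark}\label{improve}
Assume $\Pt=\NP$ and let $a$ be a center for $x$. Let $Y$ be the set of
$n$-bit strings $b$ with $\C^t(b)\le\C^t(a)<\infty$, and let $Y'$ be the set
of centers for $x$ in $Y$. Up to $O(\log(n+t))$, Lemma~\ref{hash} gives
$\C^p(a\cnd x)\le\log|Y'|$ and also some $b\in Y'$ with
$\C^p(b)\le\C^t(a)-\log|Y'|$. So $\C^p(b)\le\C^t(a)-\C^p(a\cnd x)$ with the
same precision. This is the improvement theorem \cite[Theorem 4(b)]{mil} for
Hamming balls, in polynomial time.
\end{remark}

\section{Proof of Theorem \ref{approx}}

\begin{proof}[Proof of \textup{(a)}]
We may assume that $\eps$ is rational. Use the construction of
Section~\ref{upper} with $L=n$ and $g=\lceil\eps n\rceil$. It has at most
$1/\eps+1$ rounds. Each set is defined from the preceding ones by approximate
counting, which preserves polynomial-time decidability when $\Pt=\NP$. The
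number of rounds is constant, so all the sets are decidable in polynomial
time. We obtain the MDL property with error $g\le\eps n+1$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
It suffices to treat the weakened inequality. Let $Q\in\PH$ be the oracle, and
write $\C^{p,Q}$ for time-bounded complexity with this oracle. Take
$x=x(\omega)$ from Lemma~\ref{hard} with $\eps/2$ in place of $\eps$. Fix
$t=\poly(n)$ with $\C^t(x)\le h+O(\log n)$ for all seeds.

Let $f(1^\nu,\omega)$ be a center $b$ for $x$ that minimizes $\C^{p,Q}(b)$. It
can be found in polynomial time with an oracle from $\NP^Q$. By assumption,
every center $a$ for $x$ satisfies
\[
\C^{p,Q}(b)+\C(x\cnd a)\le h+n^{1-\eps}+O(\log n).
\]
Since $Q$ is decidable, $\C(b)\le\C^{p,Q}(b)+O(1)$. So $b$ is good for all
large $\nu$, and Lemma~\ref{hard} gives
$\PSPACE\subseteq\BPP^{\NP^Q}\subseteq\PH$.
\end{proof}

\section*{Open questions}

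Does the MDL property of $\mathcal H_\rho$ with error $n^{1-\eps}$ imply
$\Pt=\PSPACE$?

We apply \eqref{mdl} to strings whose randomness deficiency may be large. Does
its special case $d(x\cnd A)=O(\log n)$, for Hamming balls, already imply
$\PH=\PSPACE$?

\section*{Appendix}

We keep the notation of Subsection~\ref{data}.

\begin{proof}[Proof of Lemma~\ref{complete}]
For each of the $|X|/s$ true tiles fix one preimage under $T$. Given a seed,
let $\sigma_j\in\{\pm1\}^m$ be the vector fixed for the true tile containing
$\xi_j$. Put $w_{jl}=\tau\langle\sigma_j,y_{jl}\rangle$. Then
$|w_{jl}|\le\tau m\le1/2$, and $\E w_{jl}^2=\tau^2V$ for a uniform seed.

Given the seed, choose independent signs $\zeta_{jl}$, where the value
$\zeta\in\{\pm1\}$ has probability $(1+\zeta w_{jl})/2$. Let $\mathbf a$ be
the vector with pieces $\zeta_{jl}\sigma_j$. Let $a\in\{0,1\}^n$ consist of
$R$ copies of $\mathbf a$ followed by zeros.

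Given $w=w_{jl}$, the expectation of $\zeta_{jl}w$ is $w^2$, and the
expectation of $\ln(1+\zeta_{jl}w)$ is
\[
\frac{(1+w)\ln(1+w)+(1-w)\ln(1-w)}2
=\sum_{i\ge1}\frac{w^{2i}}{2i(2i-1)}\le\frac{w^2}2+w^4.
\]
So by \eqref{par}, for each block $j$,
\[
\E\sum_l\zeta_{jl}w_{jl}=\Lambda V,\qquad
\E\sum_l\ln(1+\zeta_{jl}w_{jl})\le\Lambda V/2+\eta^2.
\]
Both sums are at most $M$ in absolute value, and different blocks are
independent. By Chebyshev's inequality and \eqref{large}, the total of either
sum over all blocks deviates from its mean by more than $K\eta^2$ with
probability at most $M^2/(K\eta^4)\le\eta$. Thus, with probability at least
$1-2\eta$, both \eqref{close} and the following inequality hold:
\begin{equation}\label{dens}
\Pr[\mathbf a\mid\omega]=2^{-MK}\prod_{j,l}(1+\zeta_{jl}w_{jl})
\le2^{-MK}e^{K(\Lambda V/2+2\eta^2)}.
\end{equation}
By \eqref{close}, the distance between $a$ and $x(\omega)$ is then at most
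$Rr+h=\lfloor\rho n\rfloor$, so $a$ is a center for $x(\omega)$.

There are $(|X|/s)^K2^{MK}$ possible vectors $\mathbf a$. For each of them, at
most $2\cdot2^he^{-K(J+3\eta^2)}$ seeds satisfy
$\C(x(\omega)\cnd a)<h-K(J+3\eta^2)\log e$, because the map
$\omega\mapsto x(\omega)$ is injective. The probability that this happens
together with \eqref{dens} is therefore at most
\[
(|X|/s)^K2^{MK}\cdot2e^{-K(J+3\eta^2)}\cdot2^{-MK}e^{K(\Lambda V/2+2\eta^2)}
=2e^{-K\eta^2}\le\eta.
\]
So the random string $a$ is a required center with probability at least
$1-3\eta$. In particular, such a center exists for at least this fraction of
the seeds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sound}]
We first show that for every fixed $\mathbf b\in\{\pm1\}^N$ and a uniform
seed,
\begin{equation}\label{moment}
\E\exp\Bigl(\tau\langle\mathbf b,\mathbf y\rangle+\eta\sum_j\theta(\xi_j)
+\frac{\eta K}s\err(\mathbf b,\omega)\Bigr)\le e^{K(\Lambda V-J+3\eta^2)}.
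\end{equation}
Let $\chi(\xi,\sigma)$ be $0$ if $T(\sigma)$ is the true tile containing
$\xi$, and $1$ otherwise. Put
\[
\psi(\xi,\sigma)=\frac{\Lambda V_\xi(\sigma)}2+\eta\theta(\xi)
+\frac\eta s\chi(\xi,\sigma).
\]
We claim that for every $\sigma\in\{\pm1\}^m$,
\begin{equation}\label{one}
\sum_{\xi\in X}e^{\psi(\xi,\sigma)-\Lambda V/2}\le se^{2\eta^2}.
\end{equation}
By Lemma~\ref{signs} and \eqref{par}, the cells outside $T(\sigma)$ contribute
at most $|X|e^{2-\Lambda/W}\le\eta^2$. For the cells of $T(\sigma)$, use
$V_\xi(\sigma)=V$, the bound $e^{\eta\theta}\le1+\eta\theta+\eta^2$ and
Lemma~\ref{tiles}. A true tile contributes at most
$s(1+\eta^2)\le se^{\eta^2}$. A false tile contributes at most
$e^{\eta/s}s(1-\eta/s+\eta^2)\le se^{\eta^2}$. As
$se^{\eta^2}+\eta^2\le se^{2\eta^2}$, inequality \eqref{one} follows.

The distribution $\mu_\xi$ is symmetric, and $\cosh w\le1+w^2/2+w^4$ for
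$|w|\le1$. Hence
\[
\E_{y\sim\mu_\xi}e^{\tau\langle\sigma,y\rangle}
\le\exp\bigl(\tau^2V_\xi(\sigma)/2+(\tau m)^4\bigr).
\]
The exponential in \eqref{moment} is a product of $K$ independent factors, one
for each block. Given $\xi_j=\xi$, the expectation of the $j$th factor is at
most
\[
e^{\eta^2}\exp\Bigl(\frac1M\sum_l\psi(\xi,b_{jl})\Bigr)
\le\frac{e^{\eta^2}}M\sum_le^{\psi(\xi,b_{jl})}.
\]
Here we used $\tau^2=\Lambda/M$, then \eqref{par} and convexity. Averaging
over $\xi$ and applying \eqref{one}, we bound the expectation of this factor
by $(s/|X|)e^{\Lambda V/2+3\eta^2}=e^{\Lambda V-J+3\eta^2}$. This proves
\eqref{moment}.

Call $\mathbf b$ \emph{bad} for $\omega$ if
\[
\tau\langle\mathbf b,\mathbf y\rangle\ge K(\Lambda V-2\eta^2),\qquad
\sum_j\theta(\xi_j)\ge-K\eta,\qquad
\err(\mathbf b,\omega)\ge11s\eta.
\]
In this case the exponent on the left of \eqref{moment} is at least
$K(\Lambda V+8\eta^2)$. By Markov's inequality, a fixed $\mathbf b$ is bad
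with probability at most $e^{-K(J+5\eta^2)}$.

The $n$-bit strings of complexity at most $K(J+4\eta^2)\log e$ have altogether
at most $2Re^{K(J+4\eta^2)}$ segments. By \eqref{large}, the probability that
one of these segments is bad is at most $2Re^{-K\eta^2}\le\eta$.

Finally, the true tiles partition $X$, so $\theta$ has mean zero. By
Chebyshev's inequality, $\sum_j\theta(\xi_j)<-K\eta$ with probability at most
$1/(K\eta^2)\le\eta$.

Take a seed outside these two exceptional events and a center $b$ as in the
statement. The segment $b^*$ satisfies the first condition of badness by
\eqref{near}, and the second condition also holds. Since $b^*$ is not bad,
$\err(b^*,\omega)<11s\eta$.
\end{proof}

\end{document}
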